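\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mle}{\hat\rho_{\mathrm{MLE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Recombination rates are learned exactly once a Wright--Fisher diffusion has lost a haplotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A continuously observed path of haplotype frequencies can carry infinite information about the recombination rate, in which case the maximum likelihood estimator is exact. Griffiths and Jenkins proved that this has positive probability when mutation is parent-independent and all rates are small. They conjectured that it happens precisely when a haplotype frequency reaches zero. We prove the conjecture for arbitrary recombination, mutation and selection, and show that the explosion occurs almost surely, after a time with exponential tails. We then construct, for any number of loci, an estimator which recovers all the recombination rates without error from any path extending beyond the first loss of a haplotype, with mutation and selection unknown. When two or more rates are unknown, no estimator can do this from the path stopped at that loss. Finally, for two neutral loci with parent-independent mutation we find the exact order of the mean time to explosion under strong recombination. It has a phase transition in the mutation rate.
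\end{abstract}

\section{Introduction}
Rates of recombination are hard to estimate from genetic data, partly because most of a population's history is hidden. One way to find the limits of inference is to suppose that nothing is hidden, so that the data are the entire trajectory of haplotype frequencies. For a large population this trajectory is modelled by a Wright--Fisher diffusion. The corresponding problem for selection was studied by \citet{wat} and \citet{san}, and there a path of finite length carries finite information.

\citet{gj} found that recombination is different. They derived the maximum likelihood estimator (MLE) for the recombination rate $\rho$ between two loci from a path on $[0,T]$, and proved that it equals $\rho$ whenever the observed information $I_T$ is infinite (their Theorem 2). They also proved that $\bbP(I_T=\infty)>0$ if the path starts in the interior of the simplex, mutation is parent-independent, and
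\begin{equation}\label{eq:old}
\rho+\frac{\theta_A}{2}+\frac{\theta_B}{2}<\frac12,
\end{equation}
where $\theta_A/2$ and $\theta_B/2$ are the mutation rates (their Theorem 3). They expected that these conditions could be weakened, and conjectured that $\{I_T=\infty\}=\{\tau\le T\}$, where $\tau$ is the first time at which some haplotype has frequency zero. We call $\tau$ the time of first \emph{loss}, although the haplotype will usually reappear at once.

In this paper we prove the conjecture and remove both \eqref{eq:old} and parent-independence. For all parameter values, with or without selection, the MLE is exact with a probability that is positive for every $T$ and tends to one exponentially fast. Exactness also extends well beyond a single unknown rate. With any number of loci, and with mutation and selection unknown, every recombination rate can be read off the path as soon as $T>\tau$, and this condition on $T$ is sharp. The parameters affect how long one must wait. For two neutral loci with parent-independent mutation, the mean wait as $\rho\to\infty$ is of order $1$, $\log\rho$ or $\rho^{m-1}$ according as $m<1$, $m=1$ or $m>1$, where $m/2$ is the smallest rate of mutation to an allele.

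The closest later work known to us is that of \citet{jen}, who determines when two Wright--Fisher path measures with different mutation and selection parameters become singular, and shows that a mutation parameter can be learned exactly at a boundary. \citet{ove} found the same phenomenon for branching diffusions with immigration. These results rest on one-dimensional theory, which Jenkins carries to several alleles by projection. Under recombination a haplotype frequency is not a diffusion in its own right. Moreover, the signal of recombination vanishes at those corners of the simplex where an allele is absent, so one must know where the boundary is first met. Simultaneous losses were excluded for the neutral model without mutation by \citet{cmv}; see \citet{gcs} for models with selection. \citet[Theorem 1.10]{ep} exclude them at the absorption time of a general Kimura diffusion, provided that on each face the inward drift is either identically zero or bounded away from zero. Recombination violates this proviso, and we give a direct argument which does without it.

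Section~\ref{sec:model} sets out the model and its likelihood. Section~\ref{sec:loss} describes the first loss, first for a general drift and then under recombination. The results on exact estimation are in Section~\ref{sec:exact}, those on the waiting time are in Section~\ref{sec:wait}, and Section~\ref{sec:disc} considers what remains open.

\section{Diffusion paths and their likelihood}\label{sec:model}
\subsection{General Wright--Fisher diffusion}\label{sec:general}
Let $E$ be a set of $d\ge3$ types and let $\Delta$ be the simplex of probability vectors on $E$, with vertices $e_k$. Write $\Delta^\circ$ for the set where all coordinates are positive, and
\[
F_i=\{x\in\Delta: x_i=0,\ x_k>0\text{ for all }k\ne i\}.
\]
We consider the diffusion $X$ with generator
\[
\cL=\frac12\sum_{i,k}x_i(\delta_{ik}-x_k)\partial_i\partial_k+\sum_i\mu_i(x)\partial_i ,
\]
where the $\mu_i$ are polynomials such that, on $\Delta$, $\sum_i\mu_i=0$ and $\mu_i(x)\ge0$ whenever $x_i=0$. The martingale problem is well posed and defines a strong Markov process with continuous paths in $\Delta$ \citep[Ch.~8.2]{ek}. Its law from $x$ is $\bbP_x$, and
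\[
\tau=\inf\{t\ge0:X(t)\notin\Delta^\circ\}.
\]
The covariation of $f(X)$ and $g(X)$ has density
\[
\Gamma(f,g)=\cL(fg)-f\cL g-g\cL f=\sum_ix_i\,\partial_if\,\partial_ig-\Big(\sum_ix_i\partial_if\Big)\Big(\sum_ix_i\partial_ig\Big).
\]
The letters $c$ and $C$ denote positive constants which may change from line to line.

We use some standard facts \citep[Chs.~IV--V]{ry}. A continuous local martingale $M$ on a stochastic interval is a Brownian motion run with the clock $\langle M\rangle$. Hence it converges where $\langle M\rangle$ stays bounded, while elsewhere $M/\langle M\rangle\to0$ and the law of the iterated logarithm holds. A non-negative continuous local supermartingale has almost surely bounded paths. Since $\cL$ has bounded coefficients, $X$ is locally H\"older continuous of every order below $1/2$, and for smooth $f$,
\begin{equation}\label{eq:exit}
\bbP_x\Big(\sup_{t\le s}|f(X(t))-f(x)|\ge\varepsilon\Big)\le Cs/\varepsilon^2,\qquad s\le1,
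\end{equation}
where $C$ depends only on bounds for $|\cL f|$ and $\Gamma(f,f)$.

Suppose that $\mu=\mu^0+Z\rho$, where $\mu^0$ is a known drift, $\rho$ is a vector of $r$ unknown parameters and $Z(x)$ is a $d\times r$ matrix with rows $Z_i(x)$. Put $\tau_n=n\wedge\inf\{t:\min_iX_i(t)\le1/n\}$. By Girsanov's theorem the laws of $X(\cdot\wedge\tau_n)$ for different $\rho$ are equivalent. The likelihood, computed by \citet[Theorem 1]{gj}, is the value at $t=\tau_n$ of
\begin{equation}\label{eq:lik}
L_t(\rho)=\exp\Big(\rho^\top Y_t-\frac12\rho^\top I_t\rho\Big),
\end{equation}
where
\[
Y_t=\int_0^t\sum_i\frac{Z_i(X(s))^\top}{X_i(s)}\big[\mathrm{d}X_i(s)-\mu_i^0(X(s))\dd s\big],\qquad
I_t=\int_0^t\sum_i\frac{Z_i(X(s))^\top Z_i(X(s))}{X_i(s)}\dd s .
\]

\subsection{Model with recombination}
Take $\ell\ge2$ loci, each with finitely many alleles and at least two, and let $E$ be the set of haplotypes. For a set $A$ of loci, let $x_i^A$ be the total frequency of the haplotypes that agree with $i$ on $A$. A recombination event takes the loci in $A$ from one parent and those in $A^c$ from the other. Fix a collection $\cA$ of $r\ge1$ proper subsets of $\{1,\dots,\ell\}$, each containing locus 1, and let
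\begin{equation}\label{eq:drift}
\mu_i(x)=\sum_{A\in\cA}\rho_A\big(x_i^Ax_i^{A^c}-x_i\big)+\sum_kx_kQ_{ki}+x_i\Big(\omega_i(x)-\sum_kx_k\omega_k(x)\Big).
\end{equation}
Here $\rho=(\rho_A)\in[0,\infty)^r$. The mutation matrix $Q$ is any rate matrix with $Q_{ki}=0$ when $k$ and $i$ differ at more than one locus. The fitnesses $\omega_i$ are arbitrary polynomials, which allows dominance, epistasis and frequency dependence. The models of \citet{gj} have $\cA=\{\{1,\dots,j\}:1\le j<\ell\}$, and other choices allow multiple crossovers and gene conversion.

Let $\varphi$ be the non-negative vector listing the $\rho_A$ and the off-diagonal entries of $Q$. Selection has no effect on an absent haplotype, so
\begin{equation}\label{eq:face}
\mu_i(x)=\sum_{A\in\cA}\rho_Ax_i^Ax_i^{A^c}+\sum_{k\ne i}x_kQ_{ki}=:b_i(x)\cdot\varphi\qquad\text{if }x_i=0.
\end{equation}
The vector $b_i(x)$ has non-negative polynomial entries which involve no parameters. The entries multiplying $\rho$ are strictly positive on $F_i$. Note also that
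\begin{equation}\label{eq:vertex}
\mu_i(e_k)=0\qquad\text{if $i$ and $k$ differ at two or more loci.}
\end{equation}
The drift on a single face determines all the recombination rates.

\begin{lemma}\label{lem:ident}
If, for some $i$, $b_i(x)\cdot\varphi=b_i(x)\cdot\varphi'$ for all $x\in F_i$, then $\rho=\rho'$.
\end{lemma}
\begin{proof}
The identity extends to the closure of $F_i$. Given $A\in\cA$, choose $k$ agreeing with $i$ exactly on $A$, and $k'$ agreeing with $i$ exactly on $A^c$. At $x=ue_k+(1-u)e_{k'}$ we have $x_i^B=u\mathbf 1_{\{B\subseteq A\}}+(1-u)\mathbf 1_{\{B\subseteq A^c\}}$. For $B\in\cA$ the product $x_i^Bx_i^{B^c}$ is therefore $u(1-u)$ if $B=A$, and zero otherwise. So the coefficient of $u^2$ in $b_i(x)\cdot\varphi$ is $-\rho_A$.
\end{proof}

\section{The first loss of a haplotype}\label{sec:loss}
\subsection{General drift}
We begin by showing that the way a frequency approaches zero reveals its drift at the point of loss. Taking logarithms is the classical device known as McKean's argument. For a one-dimensional counterpart of the divergence below, see \citet[Lemma 4.4]{bes}.

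\begin{lemma}\label{lem:log}
Let $x\in\Delta^\circ$, $i\in E$ and $H_t=\int_0^t\mathrm{d}s/X_i(s)$. Almost surely on $\{\tau<\infty,\ X_i(\tau)=0\}$ we have $H_\tau=\infty$ and
\begin{equation}\label{eq:kappa}
\lim_{t\uparrow\tau}\frac{-\log X_i(t)}{H_t}=\kappa:=\frac12-\mu_i(X(\tau)).
\end{equation}
In particular $\kappa\ge0$. Where $\kappa>0$ we also have $-\log(\tau-t)/H_t\to\kappa$.
\end{lemma}
\begin{proof}
For $t<\tau$, It\^o's formula gives
\[
\log X_i(t)=\log x_i+M_t+\int_0^t\Big(\mu_i(X(s))-\frac12\Big)\dd H_s+\frac t2,\qquad\langle M\rangle_t=H_t-t.
\]
On the stated event the left side tends to $-\infty$. If $H_\tau$ were finite the right side would have a finite limit. So $H_\tau=\infty$ and $M_t/H_t\to0$, and \eqref{eq:kappa} follows from the continuity of $\mu_i(X)$. If $0<\varepsilon<\kappa$, then $e^{-(\kappa+\varepsilon)H_s}\le X_i(s)\le e^{-(\kappa-\varepsilon)H_s}$ for $s$ near $\tau$. Inserting these bounds in $\tau-t=\int_t^\tau X_i(s)\dd H_s$ proves the last claim.
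\end{proof}

Conversely, where the inward drift is below $1/2$ the boundary is reached quickly.

\begin{lemma}\label{lem:reg}
Let $z\in\Delta$ satisfy $z_i=0$ and $\mu_i(z)<1/2$. For every $\delta>0$, $\bbP_x(\tau>\delta)\to0$ as $x\to z$.
\end{lemma}
\begin{proof}
We may assume $x\in\Delta^\circ$, since otherwise $\tau=0$. Choose $\gamma\in(0,1)$ with $\mu_i(z)<(1-\gamma)/2$. The function
\begin{equation}\label{eq:power}
\cL x_i^\gamma=\gamma x_i^{\gamma-1}\Big[\mu_i(x)-\frac{1-\gamma}{2}(1-x_i)\Big]
\end{equation}
is at most $-c$ on $N\cap\Delta^\circ$, for some ball $N$ centred at $z$. If $\zeta$ is the exit time from $N$, optional stopping gives $\bbE_x(\tau\wedge\zeta)\le x_i^\gamma/c$. By \eqref{eq:exit}, for $s\le\delta\wedge1$ and $x$ near $z$,
\[
\bbP_x(\tau>\delta)\le\bbP_x(\tau\wedge\zeta>s)+\bbP_x(\zeta\le s)\le\frac{x_i^\gamma}{cs}+Cs .
\]
Let $x\to z$ and then $s\to0$.
\end{proof}

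The next result says that the point of first loss is in general position. It concerns first contact with the boundary only. A corner may well be reached later, as in the example of absorption given by \citet[Remark 1.14]{ep}.

\begin{theorem}\label{thm:generic}
Let $x\in\Delta^\circ$.
\begin{enumerate}[(i)]
\item Almost surely on $\{\tau<\infty\}$, exactly one coordinate of $X(\tau)$ is zero.
\item If the polynomial $G$ is not identically zero on $F_i$, then
\[
\bbP_x\big(\tau<\infty,\ X(\tau)\in F_i,\ G(X(\tau))=0\big)=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts follow from one local statement. Let $z\in\Delta$ have $z_i=0$, and let $w$ be a function of either of these kinds:
\begin{enumerate}[(a)]
\item $w=x_k$, where $k\ne i$, $z_k=0$ and $\mu_i(z)\le\mu_k(z)$;
\item $w=g^2/[4\Gamma(g,g)(z)]$, where $g$ is a polynomial with $g(z)=0$ and $\Gamma(g,g)(z)>0$.
\end{enumerate}
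Put $R=x_i+w$. We claim that $z$ has an open neighbourhood $N$ in $\Delta$ such that
\begin{equation}\label{eq:local}
\bbP_x\big(\tau<\infty,\ X(\tau)\in N,\ R(X(\tau))=0\big)=0.
\end{equation}

It is enough to find $N$ and a smooth function $f$ on $N\cap\Delta^\circ$ with
\begin{equation}\label{eq:barrier}
f\ge-\log R\ge0,\qquad\cL f\le0.
\end{equation}
Indeed, for each rational $s$, on $\{s<\tau,\ X(s)\in N\}$ the process $f(X)$ is then a non-negative local supermartingale from time $s$ until $X$ leaves $N\cap\Delta^\circ$, so it stays bounded. On the event in \eqref{eq:local}, however, the path remains in $N$ throughout $[s,\tau]$ for some rational $s<\tau$, and $f(X(t))\to\infty$ as $t\uparrow\tau$.

To construct $f$, let $a=\mu_i(z)$ and $a'=\cL w(z)$. Both are non-negative, and $a'=1/4$ in case (b). Write $o(1)$ for a function which tends to zero as its argument tends to $z$ in $\Delta^\circ$. In both cases
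\[
\Gamma(x_i,x_i)=x_i(1+o(1)),\qquad\Gamma(w,w)=w(1+o(1)),\qquad\Gamma(x_i,w)=x_i\,o(1).
\]
Hence $\Gamma(R,R)=R(1+o(1))$, $\Gamma(x_i,R)=x_i(1+o(1))$, and
\begin{equation}\label{eq:logR}
R\,\cL(-\log R)=\tfrac12-a-a'+o(1).
\end{equation}
If $a+a'>1/2$ we can take $f=-\log R$.

Suppose then that $a+a'\le1/2$, which forces $a\le1/4$ in both cases. For $u=x_i/R\in(0,1]$ we compute
\[
x_i\,\cL\log u=(1-u)(a-\tfrac12)-a'u+o(1),\qquad x_i\,\Gamma(\log u,\log u)=1-u+o(1).
\]
Since $\cL u^{1/4}=\frac14u^{1/4}[\cL\log u+\frac18\Gamma(\log u,\log u)]$, it follows that
\begin{equation}\label{eq:u}
R\,\cL u^{1/4}=\tfrac14u^{-3/4}\big[(1-u)(a-\tfrac38)-a'u+o(1)\big].
\end{equation}
If $a'\ge1/8$, the bracket is at most $-1/8+o(1)$, so $h=u^{1/4}$ satisfies $R\,\cL h\le-1/128$ near $z$. If $a'<1/8$, we are in case (a), and \eqref{eq:u} also holds for $1-u$ with $a$ and $a'$ exchanged. We then take $h=u^{1/4}+(1-u)^{1/4}$. Near $z$, with $\varepsilon=1/96$,
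\[
R\,\cL h\le\tfrac14u^{-3/4}\Big[\varepsilon-\frac{1-u}8\Big]+\tfrac14(1-u)^{-3/4}\Big[\varepsilon-\frac u8\Big].
\]
For $u\le1/2$ this is at most $\frac14(\varepsilon-\frac1{16})+\frac12\varepsilon=-1/128$, and the case $u\ge1/2$ is symmetric. With either choice of $h$, \eqref{eq:logR} shows that $f=-\log R+128h$ satisfies $R\,\cL f\le-1/2+o(1)$. This gives \eqref{eq:barrier}, and so \eqref{eq:local}.

For (i), cover the compact set $\{z\in\Delta:z_i=z_k=0\}$ by finitely many neighbourhoods from case (a), exchanging $i$ and $k$ where necessary.

For (ii), fix $k_0\ne i$. On $F_i$, $G$ agrees with a non-zero polynomial $\widetilde G$ in the coordinates other than $x_i$ and $x_{k_0}$. Suppose $\widetilde G$ vanishes to order exactly $n\ge1$ at $z\in F_i$. Then one of its partial derivatives $g$ of order $n-1$ has $g(z)=0$ and $\nabla g(z)\ne0$. Now $\Gamma(g,g)(z)$ is the variance of $k\mapsto\partial_kg(z)$ under the probability vector $z$. It is positive, because $\partial_{k_0}g=0$, some $\partial_kg(z)$ with $k\ne i$ is non-zero, and $z_k,z_{k_0}>0$. So the zeros of $G$ in $F_i$ lie in finitely many sets of the form
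\[
\{z\in F_i:g(z)=0,\ \Gamma(g,g)(z)>0\}.
\]
Each of these is covered by countably many neighbourhoods from case (b), and \eqref{eq:local} completes the proof.
\end{proof}

\subsection{Drift with recombination}
From now on the drift is \eqref{eq:drift}. A loss is then inevitable, however large the rates are.

\begin{proposition}\label{prop:hit}
For every $T>0$, $\inf_{x\in\Delta}\bbP_x(\tau\le T)>0$. There are $C,\lambda>0$, depending on the parameters, such that $\bbP_x(\tau\ge T)\le Ce^{-\lambda T}$ for all $x$ and $T$. If $x\in\Delta^\circ$ and $i$ is the haplotype lost at $\tau$, then almost surely
\begin{equation}\label{eq:strict}
\mu_i(X(\tau))<1/2.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:vertex}, Lemma~\ref{lem:reg} applies at every vertex. So there is $\delta\in(0,1/2)$ such that $\bbP_x(\tau\le T/2)\ge1/2$ whenever $\max_kx_k\ge1-\delta$.

From any other $x$, choose $k$ with $x_k\ge1/d$. Until $X_k$ leaves $J=(1/(2d),1-\delta)$, its drift is at least $-C$ and its martingale part $M$ satisfies $\mathrm{d}\langle M\rangle_t\ge v\dd t$, where $C,v>0$ do not depend on $x$. Write $M_t=W(\langle M\rangle_t)$ for a Brownian motion $W$, and put $\widetilde W(s)=W(s)-Cs/v$. Up to the exit time,
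\[
X_k(t)\ge1/d+\widetilde W(\langle M\rangle_t).
\]
With a positive probability independent of $x$, $\widetilde W$ reaches $1$ before reaching $-1/(2d)$ and before time $vT/2$. On that event $X_k$ leaves $J$ through its upper end by time $T/2$. The strong Markov property gives the first assertion, and iterating it gives the second.

Finally, \eqref{eq:vertex} shows that $\mu_i-1/2$ is not identically zero on $F_i$. Hence $\kappa\ne0$ almost surely by Theorem~\ref{thm:generic}, while $\kappa\ge0$ by Lemma~\ref{lem:log}.
\end{proof}

\section{Exact estimation}\label{sec:exact}
\subsection{Two loci}
Let $\ell=2$, so that $\rho$ is a scalar, and regard mutation and selection as known. Write haplotypes as pairs $(i,j)$, with allele frequencies $x_{i\cdot}$ and $x_{\cdot j}$. The information is
\begin{equation}\label{eq:info}
I_T=\int_0^T\sum_{i,j}\frac{(X_{ij}(t)-X_{i\cdot}(t)X_{\cdot j}(t))^2}{X_{ij}(t)}\dd t,
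\end{equation}
with $0/0=0$. Let $S=\inf\{t:I_t=\infty\}$ and $\hat\rho_t=Y_t/I_t$. The estimator $\mle$ of \citet{gj} is $\max\{0,\hat\rho_T\}$ if $T<S$, and $\lim_{t\uparrow S}\hat\rho_t$ if $T\ge S$. Part (i) of the next theorem is their conjecture, and part (ii) contains their Theorem 3.

\begin{theorem}\label{thm:two}
Let the recombination, mutation and selection parameters be arbitrary, and let $x\in\Delta^\circ$.
\begin{enumerate}[(i)]
\item Almost surely $S=\tau<\infty$, and for every $T$, $I_T=\infty$ if and only if $\tau\le T$.
\item For every $T>0$, $\bbP_x(I_T=\infty)$ is bounded away from zero uniformly in $x$, and
\[
\bbP_x(\mle\ne\rho)\le\bbP_x(I_T<\infty)\le Ce^{-\lambda T}.
\]
\item Let $(i,j)$ be the haplotype lost at $\tau$. Put $D_*=X_{i\cdot}(\tau)X_{\cdot j}(\tau)$, $\kappa=\frac12-\mu_{ij}(X(\tau))$ and $\Lambda_t=-\log(\tau-t)$. Almost surely $D_*>0$, $\kappa>0$, and
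\[
\lim_{t\uparrow\tau}\frac{I_t}{\Lambda_t}=\frac{D_*^2}{\kappa},\qquad
\limsup_{t\uparrow\tau}\sqrt{\frac{\Lambda_t}{2\log\log\Lambda_t}}\;|\hat\rho_t-\rho|=\frac{\sqrt\kappa}{D_*}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:hit} gives $\tau<\infty$ and $\kappa>0$. By Theorem~\ref{thm:generic}(i), every haplotype other than $(i,j)$ has frequency bounded away from zero on $[0,\tau]$. Thus $D_*>0$, and those haplotypes make a finite contribution to $I_\tau$. The numerator of the remaining term in \eqref{eq:info} tends to $D_*^2$. By Lemma~\ref{lem:log},
\[
I_t\sim D_*^2H_t\sim D_*^2\Lambda_t/\kappa\qquad\text{as }t\uparrow\tau .
\]
Since $I_t<\infty$ for $t<\tau$, this proves (i) and the first limit in (iii).

As in \citet[Proposition 1 and Theorem 2]{gj}, $M_t=Y_t-\rho I_t$ is a continuous local martingale on $[0,\tau)$ with $\langle M\rangle_t=I_t$, and $\hat\rho_t-\rho=M_t/I_t$. The law of the iterated logarithm gives the second limit in (iii). In particular $\mle=\rho$ on $\{\tau\le T\}$, and (ii) follows from Proposition~\ref{prop:hit}.
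\end{proof}

Some condition on the initial state is needed. If one locus is monomorphic and does not mutate, then $\tau=0$ but $I_T=0$ for all $T$.

\subsection{Multiple loci with unknown mutation and selection}
For general $\ell$, the same proof shows that $I_t/\Lambda_t\to Z_i(X(\tau))^\top Z_i(X(\tau))/\kappa$, where $i$ is the lost haplotype. Every entry of the information matrix therefore explodes at $\tau$. But the limit has rank one, and \eqref{eq:kappa} supplies only one linear equation for the parameters. We obtain the others from the returns to the boundary which immediately follow $\tau$.

For rational $t\ge0$ let $\sigma_t=\inf\{s\ge t:X(s)\notin\Delta^\circ\}$. Call $t$ \emph{usable} if $t<\sigma_t\le T$, $X(\sigma_t)\in F_i$ for some $i$, and the limit
\[
\beta_t=\frac12+\lim_{s\uparrow\sigma_t}\frac{\log X_i(s)}{\int_t^s\mathrm{d}u/X_i(u)}
\]
exists and is finite. Each usable $t$, with its own $i$, gives an equation in an unknown vector $\varphi'\ge0$:
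\begin{equation}\label{eq:system}
b_i(X(\sigma_t))\cdot\varphi'=\beta_t .
\end{equation}
The solutions of this countable system form a closed convex set. Let $\rho^*_T$ be the recombination part of the solution of least norm, and let $\rho^*_T=0$ if there is no solution. This is a measurable function of the path on $[0,T]$, because the least-norm solution is the limit of those of increasing finite subsystems. Its definition involves neither $Q$ nor $\omega$.

\begin{theorem}\label{thm:multi}
For any number of loci, any $\rho$, $Q$ and $\omega$, and any $x\in\Delta^\circ$,
\[
\rho_T^*=\rho\qquad\text{almost surely on }\{\tau<T\}.
\]
In particular $\bbP_x(\rho^*_T=\rho)>0$ for every $T>0$, and $\bbP_x(\rho^*_T\ne\rho)\le Ce^{-\lambda T}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:log} and Theorem~\ref{thm:generic}(i) after each rational time, using the Markov property. By \eqref{eq:face}, almost surely every rational $t$ with $t<\sigma_t\le T$ is usable, and the true $\varphi$ solves \eqref{eq:system}. It remains to show that on $\{\tau<T\}$ every solution has $\rho'=\rho$. Fix $i$ and work on the event $\{\tau<T,\ X(\tau)\in F_i\}$.

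If $\mu_i(X(\tau))=0$, the equation for $t=0$ reads $b_i(X(\tau))\cdot\varphi'=0$. All its terms are non-negative and the coefficients of $\rho'$ are positive, so $\rho'=0=\rho$. By \eqref{eq:strict} we may therefore suppose that $0<\mu_i(X(\tau))<1/2$.

\emph{Infinitely many excursions end in $F_i$.} Let $z\in F_i$ have $\mu_i(z)<1/2$. For $0<t<\delta$,
\[
\bbP_z\big(X(s)\in\Delta^\circ\text{ for all }0<s<2\delta\big)\le\bbE_z\big[\bbP_{X(t)}(\tau>\delta)\big].
\]
The right side tends to zero as $t\downarrow0$, by Lemma~\ref{lem:reg} and bounded convergence. By the strong Markov property, the times at which $X\notin\Delta^\circ$ therefore accumulate at $\tau$ from the right.

On a short enough interval $[\tau,\tau+\delta]\subset[0,T]$, all coordinates other than $X_i$ are positive, and so is $\mu_i(X)$. There $X_i$ cannot vanish throughout a subinterval. If it did, its martingale part would have constant quadratic variation and so be constant, while its drift would be positive. Consequently, for every $n$ there are rationals $t_1,\dots,t_n$ with
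\begin{equation}\label{eq:exc}
t_1<\sigma_{t_1}<t_2<\dots<t_n<\sigma_{t_n}<T,\qquad X(\sigma_{t_1}),\dots,X(\sigma_{t_n})\in F_i .
\end{equation}

\emph{Each excursion gives a new equation until the rank is maximal.} Let $\cV$ be the linear span of $\{b_i(z):z\in F_i\}$. For rational $t$, let $\cV_t$ be the span of the vectors $b_i(X(\sigma_s))$, over rational $s$ with $s<\sigma_s<t$ and $X(\sigma_s)\in F_i$. This subspace is determined by the path up to time $t$. If $\cV_t\ne\cV$, there is a non-zero $v\in\cV$ orthogonal to $\cV_t$, and the polynomial $v\cdot b_i$ is not identically zero on $F_i$. Condition on the path up to time $t$ and apply Theorem~\ref{thm:generic}(ii). We find that almost surely, for all rational $t$,
\[
t<\sigma_t,\quad X(\sigma_t)\in F_i,\quad\cV_t\ne\cV\qquad\Longrightarrow\qquad b_i(X(\sigma_t))\notin\cV_t .
\]
Taking $n=\dim\cV$ in \eqref{eq:exc}, we conclude that the span of the coefficient vectors in \eqref{eq:system} contains $\cV$. Any solution thus satisfies $b_i(z)\cdot(\varphi'-\varphi)=0$ for all $z\in F_i$, and Lemma~\ref{lem:ident} gives $\rho'=\rho$. The probability bounds follow from Proposition~\ref{prop:hit}.
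\end{proof}

\subsection{Paths which end at or before the first loss}
We now show that the condition $\tau<T$ in Theorem~\ref{thm:multi} is sharp, even when mutation and selection are known. Fix $Q$, $\omega$ and $x\in\Delta^\circ$, and write $\bbP^\rho$ for the law of $X$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item If $\tilde\rho$ is a measurable function of the path on $[0,T]$, then $\bbP^\rho(\tilde\rho=\rho,\ T<\tau)=0$ for all but countably many $\rho$.
\item If $r\ge2$ and $\tilde\rho$ is a measurable function of the stopped path $X(\cdot\wedge\tau)$, then $\bbP^\rho(\tilde\rho=\rho)=0$ for Lebesgue almost every $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The event $\{\tilde\rho=\rho,\ T<\tau\}$ is the union over $n$ of the events $\{\tilde\rho=\rho,\ T<\tau_n\}$, which are determined by $X(\cdot\wedge\tau_n)$. By the equivalence noted in Section~\ref{sec:general}, if it has positive probability under $\bbP^\rho$ then it does under $\bbP^0$. For different $\rho$ these events are disjoint, so this can happen only countably often.

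(ii) We first find a direction in which the information stays finite. Let $i$ be the lost haplotype. Since $r\ge2$, there is a unit vector $v$, depending on the path, with $Z_i(X(\tau))v=0$. By H\"older continuity, Lemma~\ref{lem:log} and \eqref{eq:strict}, for $t$ near $\tau$,
\[
(Z_i(X(t))v)^2\le(\tau-t)^{1/2}\le e^{-\kappa H_t/4}.
\]
This is integrable against $\mathrm{d}H_t=\mathrm{d}t/X_i(t)$. The other frequencies are bounded away from zero, so $B:=\sup_nv^\top I_{\tau_n}v<\infty$ almost surely, under every $\bbP^\rho$.

Now give $\rho$ the uniform prior on a cube $[0,R]^r$. By \eqref{eq:lik}, the posterior $\pi_n$ given $X(\cdot\wedge\tau_n)$ has density $f_n\propto L_{\tau_n}$ on the cube. The $\sigma$-fields of these stopped paths increase and generate that of $X(\cdot\wedge\tau)$. By martingale convergence, $\pi_n$ almost surely converges weakly to the posterior $\pi$ given $X(\cdot\wedge\tau)$. Almost surely $\pi$ gives no mass to the boundary of the cube. We claim that it has no atoms.

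Fix a path with these properties. Whenever $y\pm\varepsilon v$ lie in the cube,
\[
f_n(y+\varepsilon v)f_n(y-\varepsilon v)=f_n(y)^2\exp(-\varepsilon^2v^\top I_{\tau_n}v),
\]
and hence $f_n(y+\varepsilon v)+f_n(y-\varepsilon v)\ge2e^{-B\varepsilon^2/2}f_n(y)$. Integrate this over a small ball about an interior point $y$. Let $n\to\infty$, using the portmanteau theorem with closed balls on the left and an open ball on the right, and then let the radius tend to zero. For all small $\varepsilon>0$ we get
\[
\pi(\{y+\varepsilon v\})+\pi(\{y-\varepsilon v\})\ge2e^{-B\varepsilon^2/2}\pi(\{y\}).
\]
An atom at $y$ would thus produce uncountably many atoms, which proves the claim. Therefore, with expectation under the joint law of $\rho$ and the path,
\[
R^{-r}\int_{[0,R]^r}\bbP^\rho(\tilde\rho=\rho)\dd\rho=\bbE\big[\pi(\{\tilde\rho\})\big]=0 .
\]
Since $R$ is arbitrary, (ii) follows.
\end{proof}

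Part (ii) applies to the multi-locus MLE corrected by taking its limit at the explosion time, as suggested by \citet[Section 3.4]{gj}. With two or more unknown rates that correction does not give an exact estimator, and it is essential to use the path after $\tau$.

\section{The effect of mutation on the waiting time}\label{sec:wait}
Theorem~\ref{thm:two} shows that no threshold such as \eqref{eq:old} governs whether the information explodes. There is, however, a threshold for how long the explosion takes. Consider two neutral loci with parent-independent mutation, in which allele $i$ at the first locus arises at rate $\alpha_i/2>0$ and allele $j$ at the second arises at rate $\alpha'_j/2>0$. In the notation of \citet{gj}, $\alpha_i=\theta_AP^A_i$ and $\alpha'_j=\theta_BP^B_j$, so that $\theta_A=\sum_i\alpha_i$ and $\theta_B=\sum_j\alpha_j'$. Let $m$ be the smallest of all the $\alpha_i$ and $\alpha'_j$.

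For a given haplotype $(i,j)$, abbreviate $p=x_{i\cdot}$, $q=x_{\cdot j}$ and $D=x_{ij}-pq$, and write $p_t$, $q_t$, $D_t$ for their values along the path. Then
\begin{gather*}
\mu_{ij}=-\rho D+\tfrac12\big[\alpha_iq+\alpha'_jp-(\theta_A+\theta_B)x_{ij}\big],\qquad\cL p=\tfrac12(\alpha_i-\theta_Ap),\\
\Gamma(p,p)=p(1-p),\qquad\Gamma(p,q)=D,\qquad\Gamma(x_{ij},p)=x_{ij}(1-p),
\end{gather*}
and similarly for $q$. Each allele frequency is a one-dimensional Wright--Fisher diffusion whose law does not depend on $\rho$. Constants in this section are independent of $\rho$, and $\asymp$ means that the ratio of the two sides lies between positive constants.

\begin{theorem}\label{thm:wait}
Fix the mutation parameters and $x\in\Delta^\circ$. As $\rho\to\infty$,
\[
\bbE_x(S)\asymp\begin{cases}1,&m<1,\\ \log\rho,&m=1,\\ \rho^{m-1},&m>1.\end{cases}
\]
\end{theorem}
\begin{proof}[Proof of the lower bounds]
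Recall that $S=\tau$. By \eqref{eq:strict}, the lost haplotype has $\rho p_\tau q_\tau<1/2$. So for any constant $a_0\ge1$,
\[
\tau\ge\xi:=\inf\Big\{t:\min_{i,j}X_{i\cdot}(t)X_{\cdot j}(t)\le a_0/\rho\Big\}.
\]
For large $\rho$, some allele frequency must move by a fixed positive amount before time $\xi$. By \eqref{eq:exit} this gives $\bbE_x(\xi)\ge c$, which settles the case $m<1$. For the other cases we use Dynkin's formula. If $f$ is smooth and $\cL f\le C$ on the set where $\rho pq\ge a_0$ for every haplotype, then
\begin{equation}\label{eq:dynkin}
C\,\bbE_x(\xi)\ge\bbE_x[f(X(\xi))]-f(x).
\end{equation}

If $m=1$, take $f=-\sum_i\log x_{i\cdot}-\sum_j\log x_{\cdot j}$. We have
\[
\cL(-\log p)=\frac{1-\alpha_i}{2p}+\frac{\theta_A-1}2\le C,
\]
and likewise for $q$. Since $f(X(\xi))\ge\log(\rho/a_0)$, \eqref{eq:dynkin} gives the result.

If $m>1$, let $\gamma=m-1$, fix $0<\nu<\min\{\gamma,1\}$, and put $w(y)=y^{-\gamma}+y^{\nu-\gamma}$. For real $a$,
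\[
\cL p^a=\frac a2(\alpha_i+a-1)p^{a-1}-\frac a2(\theta_A+a-1)p^a .
\]
The first coefficient is non-positive for $a=-\gamma$ and negative for $a=\nu-\gamma$. Thus $\cL w(p)\le p^{-\gamma}(C-cp^{\nu-1})$, and likewise for $q$. On $(0,1]$ we have $y^{-\gamma}\le w(y)\le2y^{-\gamma}$ and $0<-w'(y)\le2\gamma y^{-\gamma-1}$. As $D\le x_{ij}$, it follows that
\begin{equation}\label{eq:ww}
\cL[w(p)w(q)]\le(pq)^{-\gamma}\Big[C-cp^{\nu-1}-cq^{\nu-1}+4\gamma^2\frac{x_{ij}}{pq}\Big].
\end{equation}
We cancel the last term with a corrector of order $1/\rho$, as in the perturbed test function method of averaging theory. Let $h=(pq)^{-\gamma-1}$. Then $|\cL h|\le Ch/(pq)$, $\Gamma(x_{ij},h)\le0$ and $\mu_{ij}\le\rho(pq-x_{ij})+C$. Hence
\begin{equation}\label{eq:corr}
\cL\Big[\frac{x_{ij}h}{\rho}\Big]\le(pq)^{-\gamma}\Big[1+\frac C{\rho pq}-\frac{x_{ij}}{pq}\Big(1-\frac C{\rho pq}\Big)\Big]\le(pq)^{-\gamma}\Big[2-\frac{x_{ij}}{2pq}\Big]
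\end{equation}
when $\rho pq\ge a_0$, provided we choose $a_0\ge2C$. By \eqref{eq:ww} and \eqref{eq:corr}, the function $f_{ij}=w(p)w(q)+8\gamma^2x_{ij}h/\rho$ satisfies there
\[
\cL f_{ij}\le(pq)^{-\gamma}\big[C-cp^{\nu-1}-cq^{\nu-1}\big].
\]
The right side is bounded above, because the bracket is negative when $p$ or $q$ is small. Take $f=\sum_{i,j}f_{ij}$. Then $f(X(\xi))\ge(\rho/a_0)^\gamma$, while $f(x)$ stays bounded as $\rho\to\infty$, and \eqref{eq:dynkin} gives the result.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Exchanging the loci if necessary, fix $i$ with $\alpha_i=m$, and fix any $j$. If $m<1$, the diffusion $p_t$ hits zero in finite mean time. This time dominates $\tau$ and its law does not depend on $\rho$, so $\bbE_x(\tau)\le C$.

Now let $m\ge1$ and define
\[
\psi(y)=1+\int_y^{1/2}u^{-m}(1-u)^{m-\theta_A}\dd u,\qquad0<y\le1/2 .
\]
Then $\cL\psi(p)=0$. As $y\downarrow0$, $\psi(y)\asymp\log(1/y)$ if $m=1$, and $\psi(y)\asymp y^{1-m}$ if $m>1$. We will find $\eta>0$ such that, for large $\rho$,
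\begin{equation}\label{eq:three}
\inf_{z\in\Delta}\bbP_z(\tau\le3)\ge c/\psi(\eta/\rho).
\end{equation}
Iteration then gives $\bbE_x(\tau)\le C\psi(\eta/\rho)$, as required. The bound \eqref{eq:three} follows from the strong Markov property and the three steps below, applied in reverse order.

\emph{Step 1. There is $\eta\in(0,1/4)$ such that, for $\rho\ge1$, $\bbP_z(\tau\le1)\ge1/2$ for all $z$ in $U=\{\rho p\le\eta,\ p+q\le\eta\}$.}
On the set $U_0=\{\rho p<1,\ p+q<\eta_0\}$ we have $\mu_{ij}\le\rho pq+C(p+q)\le1/8$, if $\eta_0\le1/4$ is small enough. Since $x_{ij}\le p$, \eqref{eq:power} gives $\cL\sqrt{x_{ij}}\le-\sqrt\rho/32$ on $U_0\cap\Delta^\circ$. Let $\eta<\eta_0$, and let $\zeta$ be the exit time from $U_0\cap\Delta^\circ$. For $z\in U$ we obtain $\bbE_z(\zeta)\le32\sqrt\eta/\rho$. As $\cL p$ and $\cL q$ are bounded, both $\bbE_z(\rho p_\zeta)$ and $\bbE_z(p_\zeta+q_\zeta)$ are at most $C\sqrt\eta$. For small $\eta$, Markov's inequality shows that with probability at least $1/2$ we have $\zeta\le1$ and $X(\zeta)\in U_0$. On that event $\tau=\zeta$.

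\emph{Step 2. There is $\delta>0$ such that, from any state with $p+q<\delta$, $X$ reaches $U$ by time $1$ with probability at least $1/[2\psi(\eta/\rho)]$.}
Let $\delta\le\eta/4$, $\varepsilon=\eta/\rho$ and $y=p_0$. We may assume $y>\varepsilon$. Let $\zeta\le\eta$ be the first time at which $p_t=\varepsilon$ or $p_t+q_t+t=\eta$. Before $\zeta$, the process $\psi(p_t)(\eta-p_t-q_t-t)$ has drift
\[
-\psi(p)(1+\cL p+\cL q)-\psi'(p)\big[p(1-p-q)+x_{ij}\big]\ge-C\psi(p),
\]
because $\psi'<0$. Optional stopping gives
\begin{equation}\label{eq:sub}
\eta\,\psi(\varepsilon)\,\bbP(p_\zeta=\varepsilon)\ge(\eta-\delta)\psi(y)-C\,\bbE\int_0^\zeta\psi(p_t)\dd t .
\end{equation}
The diffusion $p_t$ has scale function $-\psi$, and its speed density on $(0,1/2)$ is at most $Cu^{m-1}$. Its Green function on $(\varepsilon,1/2)$ is therefore at most $C\psi(y\vee u)u^{m-1}$, and
\[
\frac1{\psi(y)}\,\bbE\int_0^\zeta\psi(p_t)\dd t\le C\int_0^{1/2}\frac{\psi(y\vee u)}{\psi(y)}\,\psi(u)u^{m-1}\dd u .
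\]
The right side does not involve $\rho$. It tends to zero as $y\downarrow0$ by dominated convergence, since $\psi(0+)=\infty$ and $\psi(u)u^{m-1}$ is integrable. For small $\delta$ the right side of \eqref{eq:sub} is thus at least $\eta\psi(y)/2\ge\eta/2$. On $\{p_\zeta=\varepsilon\}$ we have $X(\zeta)\in U$, which proves the step.

\emph{Step 3. For large $\rho$, $\inf_z\bbP_z(p_1+q_1<\delta)\ge c$.}
This follows from the loose linkage limit, which goes back to \citet{eth}. We include the argument to obtain uniformity in $z$. Since $\cL D^2\le-2\rho D^2+C$, we have $\bbE_z\int_0^1D_t^2\dd t\le C/\rho$. Take any sequences $\rho_n\to\infty$ and $z_n\to z$. The processes $(p_t,q_t)_{t\le1}$ have uniformly bounded coefficients and so are tight. For smooth $f$, $\cL f(p,q)$ is the sum of the two one-locus generators applied to $f$ and the term $D\,\partial_p\partial_qf$. The time integral of the last term tends to zero in mean. Every limit therefore solves the well-posed martingale problem for two independent one-dimensional Wright--Fisher diffusions. These have positive mutation rates in both directions, and hence strictly positive transition densities from every initial point. By the portmanteau theorem, $\liminf_n\bbP_{z_n}(p_1+q_1<\delta)>0$. Compactness of $\Delta$ completes the proof.
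\end{proof}

The simulations of \citet[Table 1]{gj} lie on either side of this threshold, and agree with it qualitatively. At $T=1$ and $\rho=25$ they report an exact estimate in 65\% of runs when $m=1/2$, but in only 2\% when $m=5/2$.

\section{Discussion}\label{sec:disc}
We have shown that exact recovery of recombination rates is the eventual outcome for every choice of parameters. The reason is \eqref{eq:vertex}. Genetic drift occasionally brings one haplotype close to fixation. A haplotype two mutational steps away is then hardly replenished by mutation or recombination, and it is lost. Its subsequent returns to zero reveal the drift on a whole face of the simplex, which determines the recombination rates and is unaffected by selection. In particular $\rho^*_T$ is robust even to epistasis, which \citet[Section 4.1]{gj} showed can confound the MLE while the information is finite.

These statements concern the diffusion limit and use the path at arbitrarily fine scales. Theorem~\ref{thm:two}(iii) shows that on the approach to the first loss the information grows only logarithmically, so a discretely sampled path or a finite population should not be expected to give a nearly exact estimate at that moment. It would be useful to find the best attainable error in those settings when the later excursions are also used. We have not identified the leading constants in Theorem~\ref{thm:wait}. Its proof also relies on each allele frequency being a diffusion by itself, and so leaves open the order of the waiting time under selection or general mutation.

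\end{document}
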